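# A Short Proof of the Sample Complexity of Classical Shadows With Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koh and Grewal [Quantum 6, 776 (2022)] bounded the sample complexity of classical shadows when a known quantum channel acts before each measurement. For unitary 3-designs, their bound depends on the channel through a single number. Their proof evaluates a three-fold unitary twirl of an operator that contains the channel.

We give a short, self-contained proof that avoids this calculation. A symmetry argument shows that, for Haar-random unitaries, a noisy snapshot of a state has the same distribution as a noiseless snapshot of a depolarized copy of that state. The unbiased estimator and its variance then follow from two scalar moments of a random unit vector. We recover the theorem for every 3-design and every channel it covers, with no loss in the constant. We also prove the companion bound for Pauli observables, assuming only single-qubit 2-designs.

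## 1 Introduction

Many quantum experiments aim to estimate a long list of expectation values from few copies of a state. The classical shadows protocol of Huang, Kueng, and Preskill [1] does this with randomized single-copy measurements, at a cost logarithmic in the length of the list.

Koh and Grewal [2] extended the protocol to noisy devices. Their main theorem says that, for the Clifford group or any other 3-design, correcting a known noise channel multiplies the noiseless sample bound by one explicit factor. In their proof, this factor emerges at the end of a calculation with permutation operators on three copies of the Hilbert space. Here we remove the noise by symmetry before computing any moment.

### 1.1 Main Ideas

#### 1.1.1 Review of Noisy Classical Shadows

Let $\rho$ be an $n$-qubit state, let $d=2^n$, and let $\mathcal E$ be a known quantum channel. One round of the protocol draws $U$ from a unitary ensemble $\mathcal U$ and measures $\mathcal E(U\rho U^\dagger)$ in the computational basis. On outcome $\hat b$, it stores the *snapshot* $|\hat\psi\rangle=U^\dagger|\hat b\rangle$. Thus, for any bounded measurable function $h$ on the unit sphere,

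$$
\mathbb E\,h(\hat\psi)=\mathbb E_U\sum_{b\in\{0,1\}^n} h\big(U^\dagger|b\rangle\big)\,\langle b|\mathcal E(U\rho U^\dagger)|b\rangle. \tag{1}
$$

The *shadow channel* is the linear map determined by $\mathcal M(\rho)=\mathbb E\,|\hat\psi\rangle\langle\hat\psi|$. When it is invertible, the *classical shadow* and the *shadow seminorm* are defined by

$$
\hat\rho=\mathcal M^{-1}\big(|\hat\psi\rangle\langle\hat\psi|\big),
\qquad
\|O\|_{\rm shadow}^2=\max_\rho\ \mathbb E\big[\operatorname{tr}(O\hat\rho)^2\big].
$$

The protocol estimates $\operatorname{tr}(O\rho)$ by a median of means of independent samples of $\operatorname{tr}(O\hat\rho)$. The relevant noise parameter is

$$
\beta=\sum_b\langle b|\mathcal E(|b\rangle\langle b|)|b\rangle,
$$

written $\operatorname{tr}(\mathcal E\circ\mathrm{diag})$ in [2]. It is a sum of $d$ probabilities, so $0\le\beta\le d$.

#### 1.1.2 Our Contributions

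We give a new proof of the main theorem of Koh and Grewal [2, Theorem 1.4 and Corollary 4.7].

**Theorem 1.1** (Informal version of Corollary 4.5). *If $\mathcal U$ is a 3-design and $\beta\neq1$, then*

$$
O\!\left(\frac{(d-1)^2}{(\beta-1)^2}\,\frac{\log M}{\varepsilon^2}\,\max_i\operatorname{tr}(O_i^2)\right)
$$

*rounds determine all of $\operatorname{tr}(O_1\rho),\dots,\operatorname{tr}(O_M\rho)$ to within $\varepsilon$, with high probability.*

The idea is as follows. Take $U$ Haar-random, fix $b$, and condition on $U^\dagger|b\rangle=|\psi\rangle$. The state $U\rho U^\dagger$ has weight $x=\langle\psi|\rho|\psi\rangle$ on $|b\rangle$. On average, its remaining weight is spread evenly over the other $d-1$ basis states. Applying the noise and summing over $b$ gives the snapshot the density

$$
\beta x+(d-\beta)\frac{1-x}{d-1}.
$$

This is the noiseless density for a mixture of the two states $\rho$ and $(I-\rho)/(d-1)$. Lemma 4.1 makes the argument precise.

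This identity simplifies the proof in [2] in three ways.

- One symmetry argument replaces the separate two-fold and three-fold twirl calculations [2, Lemmas 4.1 and 2.6]. It needs no Kraus operators or adjoint maps.
- Two scalar sums replace the formula for the three-fold Haar twirl, its basis of six operators, and the ensuing partial traces [2, Appendix A.1]. Neither Schur–Weyl duality nor Weingarten calculus is used.
- The estimates of [2, Appendix A.3] reduce to $\operatorname{tr}(\sigma O^2)\le\operatorname{tr}(O^2)$ for a state $\sigma$. This handles $\beta>1$ and $\beta<1$ together.

For completeness, we also prove the general guarantee [2, Theorem 3.7] and the companion theorem for product ensembles [2, Theorem 1.5 and Corollary 5.5].

**Theorem 1.2** (Informal version of Corollary 5.2). *Suppose each qubit is rotated by an independent 2-design and then passes through a single-qubit channel with parameter $\beta\ne1$. Then*

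$$
O\!\left(\frac{\log M}{\varepsilon^2}\,\max_i\Big(\frac{3}{(\beta-1)^2}\Big)^{\operatorname{wt}(P_i)}\right)
$$

*rounds determine the expectations of Pauli operators $P_1,\dots,P_M$ to within $\varepsilon$, with high probability. Here $\operatorname{wt}(P)$ counts the non-identity factors of $P$.*

The informal statements in [2] print $\beta^2$ where the formal ones have $(\beta-1)^2$. We prove the formal ones. Section 4.4 explains why the shift by 1 is necessary.

### 1.2 Related Work

#### 1.2.1 Noisy Classical Shadows

The closest work to [2] is the independent paper of Chen, Yu, Zeng, and Flammia [3], which also calibrates the noise. It obtains the shadow channel from Schur's lemma and bounds the variance through a third-moment Haar integral. Onorati et al. [4] give a related variance bound using a Weingarten expansion. Hingane and Koh [5] prove an orthogonal analogue using third-order Weingarten calculus.

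Both [2] and [3] show that the noisy shadow channel is depolarizing. That statement concerns the mean of the snapshot and leaves the variance to a separate calculation. The step we add is to identify the whole distribution.

For Pauli observables, Bu, Koh, Garcia, and Jaffe [6, Proposition 6] already compute the noisy shadow norm from second moments, for Pauli-invariant ensembles. It is also well known that, for Clifford ensembles, the squared estimator of a Pauli operator does not depend on the measurement outcome. Section 5 is a small variation on this observation.

#### 1.2.2 Covariant Measurements and Random States

The tools we use are standard. Averaging over the stabilizer of an outcome is a basic device in the theory of covariant measurements [7], and Lemma 4.1 is an application of it. Nguyen, Bönsel, Steinberg, and Gühne [8] use stabilizer symmetry to determine the form of the classical shadow for symmetric measurements.

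The noiseless snapshot distribution is that of the uniform POVM (see, for example, [9]), and the noiseless case of Lemma 4.2 appears in [1]. Computing moments of $\langle\psi|O|\psi\rangle$ from the Dirichlet distribution is also a known method; see [10]. The median-of-means argument goes back at least to [11].

## 2 Mathematical Preliminaries

Observables are Hermitian, channels are completely positive and trace-preserving, and logarithms are natural. The traceless part of $O$ is $O^\circ=O-\operatorname{tr}(O)I/d$. It satisfies

$$
\operatorname{tr}\big((O^\circ)^2\big)=\operatorname{tr}(O^2)-\operatorname{tr}(O)^2/d\le\operatorname{tr}(O^2).
$$

For real $a$, define the depolarizing map

$$
\mathcal D_a(A)=aA+(1-a)\operatorname{tr}(A)\,I/d.
$$

It fixes $I$ and multiplies traceless operators by $a$. Hence it is invertible exactly when $a\neq0$, with inverse $\mathcal D_{1/a}$.

### 2.1 $t$-Designs

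**Definition 2.1** ($t$-design). An ensemble $\mathcal U$ is a *$t$-design* if, for every operator $A$ on $(\mathbb C^d)^{\otimes t}$, the average of $U^{\otimes t}A(U^\dagger)^{\otimes t}$ over $\mathcal U$ equals its average over the Haar measure.

Taking $A=A'\otimes I$ shows that a 3-design is a 2-design. The multiqubit Clifford group is a 3-design [12, 13]. We need this fact only to identify that group as an instance of the theorems.

### 2.2 Moments of a Random Unit Vector

Let $\mathrm d\psi$ denote the uniform probability measure on the unit sphere of $\mathbb C^d$.

**Fact 2.2.** *Let $x_i=|\psi_i|^2$, with coordinates taken in any orthonormal basis. Then*

$$
\int x_kx_i\,\mathrm d\psi=\frac{1+\delta_{ik}}{d(d+1)},
\qquad
\int x_kx_ix_j\,\mathrm d\psi=\frac{(1+\delta_{ik})(1+\delta_{jk}+\delta_{ji})}{d(d+1)(d+2)}.
$$

*Proof.* Write a standard complex Gaussian vector as $\sqrt R\,\psi$, where $\psi$ is uniform and independent of $R$. The variables $Rx_i$ are independent exponentials of mean 1, so their $m$th moments equal $m!$. Their sum $R$ is gamma distributed, with $\mathbb ER^m=d(d+1)\cdots(d+m-1)$. For $m=\sum_i m_i$, independence of $R$ and $\psi$ gives

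$$
\int\prod_i x_i^{m_i}\,\mathrm d\psi=\frac{\prod_i m_i!}{\mathbb ER^m}.
$$

The stated formulas are the cases $m=2$ and $m=3$. ∎

## 3 Noisy Classical Shadows

We first give the standard passage from variance to sample complexity. Fix observables $O_1,\dots,O_M$ and $\varepsilon,\delta\in(0,1)$. Split $NK$ independent rounds into $K$ batches of size $N$, and let $\hat o_i$ be the median of the batch averages of $\operatorname{tr}(O_i\hat\rho)$. Write $N_{\rm tot}$ for the number of rounds needed to estimate every $\operatorname{tr}(O_i\rho)$ to within $\varepsilon$, with total failure probability at most $\delta$.

**Theorem 3.1.** *Suppose $\mathcal M$ is invertible, and let $v>0$ satisfy $v\ge\max_i\|O_i^\circ\|^2_{\rm shadow}$. For any integers $N\ge11v/\varepsilon^2$ and $K\ge2\log(M/\delta)$,*

$$
\Pr\big[\,|\hat o_i-\operatorname{tr}(O_i\rho)|\le\varepsilon\text{ for all }i\,\big]\ge1-\delta.
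$$

*Consequently, $N_{\rm tot}\le24\,v\log(2M/\delta)/\varepsilon^2$.*

*Proof.* The map $\mathcal M$ preserves trace and Hermiticity, so $\hat\rho$ is Hermitian with unit trace. By linearity, $\mathbb E\hat\rho=\rho$. Thus $\operatorname{tr}(O_i\hat\rho)$ is unbiased. It differs from $\operatorname{tr}(O_i^\circ\hat\rho)$ by a constant, so its variance is at most $v$.

By Chebyshev's inequality, a batch average errs by more than $\varepsilon$ with probability at most $1/11$. If the median errs by more than $\varepsilon$, then at least $K/2$ batches do. A union bound over sets of batches bounds this probability by

$$
2^K11^{-K/2}\le e^{-K/2}\le\delta/M.
$$

A union bound over $i$ proves the first claim.

If $v\ge\varepsilon^2$, the smallest admissible integers satisfy $N\le12v/\varepsilon^2$ and $K\le2\log(2M/\delta)$. If $v<\varepsilon^2$, then $|\operatorname{tr}(O_i^\circ\rho)|\le\sqrt v<\varepsilon$, so one may output $\operatorname{tr}(O_i)/d$ without measuring. ∎

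The choices $N=34v/\varepsilon^2$ and $K=2\log(2M/\delta)$ made in [2] are admissible once rounded up. Our smaller constants come only from the bookkeeping above.

## 4 Global Clifford Ensemble with Noise

Throughout this section, $\mathcal E$ is an arbitrary $n$-qubit channel. Define

$$
\lambda=\frac{\beta-1}{d-1},
\qquad
\sigma=\frac\beta d\,\rho+\Big(1-\frac\beta d\Big)\frac{I-\rho}{d-1}=\mathcal D_\lambda(\rho). \tag{2}
$$

Since $0\le\beta\le d$, the operator $\sigma$ is a convex combination of two states. It is therefore a state, even when $\lambda$ is negative.

### 4.1 Distribution of the Snapshot

**Lemma 4.1.** *If $U$ is Haar-random, then $\hat\psi$ has density $d\,\langle\psi|\sigma|\psi\rangle$ with respect to $\mathrm d\psi$.*

*Proof.* Fix a bounded measurable function $h$, and set

$$
T_b=\mathbb E_U\big[h(U^\dagger|b\rangle)\,U\rho U^\dagger\big].
$$

Let $W$ be any unitary with $W|b\rangle=|b\rangle$. Replacing $U$ by $WU$ changes neither the Haar measure nor $U^\dagger|b\rangle$, so $T_b=WT_bW^\dagger$. Since $W$ acts arbitrarily on the orthogonal complement of $|b\rangle$, there are scalars $r,s$ with

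$$
T_b=r\,|b\rangle\langle b|+s\,\big(I-|b\rangle\langle b|\big).
$$

Here $r=\langle b|T_b|b\rangle$ and $(d-1)s=\operatorname{tr}(T_b)-r$. The vector $U^\dagger|b\rangle$ is uniform on the sphere, so

$$
r=\int h(\psi)\,\langle\psi|\rho|\psi\rangle\,\mathrm d\psi,
\qquad
s=\int h(\psi)\,\frac{1-\langle\psi|\rho|\psi\rangle}{d-1}\,\mathrm d\psi.
$$

Neither scalar depends on $b$. By (1), the definition of $\beta$, and $\operatorname{tr}\mathcal E(I)=d$,

$$
\mathbb E\,h(\hat\psi)=\sum_b\langle b|\mathcal E(T_b)|b\rangle
=\beta r+(d-\beta)s
=d\int h(\psi)\,\langle\psi|\sigma|\psi\rangle\,\mathrm d\psi.\qquad∎
$$

Without noise, $\beta=d$ and $\sigma=\rho$. So the lemma says that noisy snapshots of $\rho$ are distributed as noiseless snapshots of $\sigma$. A design need not reproduce this distribution, but it reproduces the moments we need.

**Lemma 4.2.** *Let $O$ be a traceless observable and let $Y=\langle\hat\psi|O|\hat\psi\rangle$. Then*

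$$
\mathbb E[Y]=\frac{\operatorname{tr}(\sigma O)}{d+1},
\qquad
\mathbb E[Y^2]=\frac{\operatorname{tr}(O^2)+2\operatorname{tr}(\sigma O^2)}{(d+1)(d+2)}.
$$

*The first identity holds for every 2-design, and the second for every 3-design.*

*Proof.* Let $m\in\{1,2\}$. By (1),

$$
\mathbb E[Y^m]=\mathbb E_U\sum_b\langle b|\mathcal E(U\rho U^\dagger)|b\rangle\,\langle b|UOU^\dagger|b\rangle^m.
$$

The sum is a fixed linear functional of $U\rho U^\dagger\otimes(UOU^\dagger)^{\otimes m}$. By the definition of an $(m+1)$-design, we may take $U$ Haar-random and apply Lemma 4.1.

Work in an eigenbasis of $O$, with eigenvalues $o_i$, so that $\langle\psi|O|\psi\rangle=\sum_io_ix_i$. An off-diagonal term $\sigma_{kl}\overline{\psi_k}\psi_l$ of the density is odd under $\psi_k\mapsto-\psi_k$ and contributes nothing. Hence

$$
\mathbb E[Y^m]=d\sum_k\sigma_{kk}\int x_k\Big(\sum_io_ix_i\Big)^m\mathrm d\psi.
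$$

Apply Fact 2.2. Since $\sum_io_i=0$, the numerators for $m=1$ and $m=2$ are

$$
\sum_io_i(1+\delta_{ik})=o_k
$$

and

$$
\sum_{i,j}o_io_j(1+\delta_{ik})(1+\delta_{jk}+\delta_{ji})
=\sum_io_i(1+\delta_{ik})(o_k+o_i)
=\operatorname{tr}(O^2)+2o_k^2.
$$

Averaging over $k$ with weights $\sigma_{kk}$ gives both identities. ∎

### 4.2 Derivation of Shadow Channel

**Claim 4.3.** *For a 2-design, $\mathcal M=\mathcal D_f$, where*

$$
f=\frac{\lambda}{d+1}=\frac{\beta-1}{d^2-1}.
$$

*Thus $\mathcal M$ is invertible exactly when $\beta\neq1$, and then $\hat\rho=\mathcal D_{1/f}(|\hat\psi\rangle\langle\hat\psi|)$.*

*Proof.* For every traceless observable $O$, Lemma 4.2 and (2) give $\operatorname{tr}(O\mathcal M(\rho))=\mathbb E[Y]=f\operatorname{tr}(O\rho)$. Also $\operatorname{tr}\mathcal M(\rho)=1$. So $\mathcal M$ and $\mathcal D_f$ agree on states, which span all operators. ∎

### 4.3 Derivation of Shadow Seminorm

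**Proposition 4.4.** *For a 3-design, a channel with $\beta\ne1$, and a traceless observable $O$,*

$$
\|O\|^2_{\rm shadow}\le\frac{3\operatorname{tr}(O^2)}{\lambda^2}.
$$

*Proof.* By Claim 4.3, $\operatorname{tr}(O\hat\rho)=(d+1)Y/\lambda$. Lemma 4.2 then gives

$$
\mathbb E\big[\operatorname{tr}(O\hat\rho)^2\big]
=\frac{d+1}{d+2}\cdot\frac{\operatorname{tr}(O^2)+2\operatorname{tr}(\sigma O^2)}{\lambda^2}. \tag{3}
$$

Since $\sigma$ is a state, $\operatorname{tr}(\sigma O^2)\le\operatorname{tr}(O^2)$. ∎

Taking $v=3\lambda^{-2}\max_i\operatorname{tr}(O_i^2)$ in Theorem 3.1 proves the main theorem, with 72 in place of the constant 204 of [2].

**Corollary 4.5.** *Let $\mathcal U$ be any $n$-qubit 3-design and $\mathcal E$ any channel with $\beta\neq1$. For every state $\rho$, all observables $O_1,\dots,O_M$, and all $\varepsilon,\delta\in(0,1)$,*

$$
N_{\rm tot}\le\frac{72\,(2^n-1)^2\log(2M/\delta)}{(\beta-1)^2\,\varepsilon^2}\,\max_{1\le i\le M}\operatorname{tr}(O_i^2).
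$$

*Remark 4.6.* The proof also gives the exact seminorm. Substituting $\sigma=\mathcal D_\lambda(\rho)$ into (3) and maximizing over $\rho$ yields

$$
\|O\|^2_{\rm shadow}=\frac{d+1}{(d+2)\lambda^2}\left[\Big(1+\frac{2(1-\lambda)}d\Big)\operatorname{tr}(O^2)+2\max_k\big(\lambda o_k^2\big)\right].
$$

For $\beta>1$, this is the formula in [2, Proposition 4.5]. For $\beta<1$, the maximum selects the smallest eigenvalue of $O^2$, which should replace the spectral norm in that formula. Taking $\rho=I/d$ in (3) also gives the lower bound $\|O\|^2_{\rm shadow}\ge\operatorname{tr}(O^2)/\lambda^2$.

### 4.4 Examples

The examples of [2] follow by evaluating $\beta$.

**Amplitude damping.** Suppose that on each qubit $|0\rangle$ is fixed and $|1\rangle$ survives with probability $p$. Then $\beta=(1+p)^n$, so $\lambda=((1+p)^n-1)/(2^n-1)$.

**Depolarizing noise.** For $\mathcal E=\mathcal D_p$ with $0<p\le1$, we have $\beta=1+(d-1)p$ and $\lambda=p$. In $L$ rounds, this channel replaces every copy by $I/d$ with probability at least $1-Lp$. The number of rounds needed to distinguish two states therefore diverges as $p\to0$, while $\beta\to1$. So $(\beta-1)^2$ cannot be replaced by $\beta^2$ in Theorem 1.1. The case $n=1$ shows the same for Theorem 1.2.

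## 5 Product Clifford Ensemble with Product Noise

Now let $U=U_1\otimes\cdots\otimes U_n$, where the $U_j$ are drawn independently from single-qubit 2-designs. Let the noise be $\mathcal E^{\otimes n}$, where $\mathcal E$ is a single-qubit channel with parameter $\beta\neq1$. Put $f=(\beta-1)/3$.

This includes the setting of [2, Corollary 5.5], where the adjoints $U_j^\dagger$ form 3-designs. Indeed, the Haar twirl is self-adjoint, so the adjoints of a design form a design.

**Proposition 5.1.** *For every Pauli operator $P=P^{(1)}\otimes\cdots\otimes P^{(n)}$,*

$$
\|P\|^2_{\rm shadow}=(3f^2)^{-\operatorname{wt}(P)}.
$$

*Proof.* On a product input, the qubits are processed independently. By Claim 4.3 with $d=2$, the map $\mathcal M$ agrees with $\mathcal D_f^{\otimes n}$ on product states, and hence everywhere by linearity. For an arbitrary input, it follows that

$$
\operatorname{tr}(P\hat\rho)^2=\prod_{j:\,P^{(j)}\ne I}f^{-2}\,\langle\hat b_j|U_jP^{(j)}U_j^\dagger|\hat b_j\rangle^2.
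$$

The two diagonal entries of a traceless $2\times2$ matrix have the same square, so we may replace each $\hat b_j$ by 0. The factors are then independent. By the 2-design property and Fact 2.2 in an eigenbasis of $P^{(j)}$, each has mean

$$
f^{-2}\int(x_1-x_2)^2\,\mathrm d\psi=f^{-2}\,\frac{2-2+2}{6}=\frac1{3f^2}.\qquad∎
$$

The traceless part of a Pauli operator is either the operator itself or zero. Theorem 3.1 therefore gives the companion theorem, with 24 in place of the constant 68 of [2].

**Corollary 5.2.** *In the setting of this section, for every state $\rho$, all Pauli operators $P_1,\dots,P_M$, and all $\varepsilon,\delta\in(0,1)$,*

$$
N_{\rm tot}\le\frac{24\log(2M/\delta)}{\varepsilon^2}\,\max_{1\le i\le M}\Big(\frac3{(\beta-1)^2}\Big)^{\operatorname{wt}(P_i)}.
$$

## 6 Concluding Remarks and Open Problems

For Haar-random measurements, a fixed noise channel affects the snapshot only by multiplying the traceless part of the input state by $\lambda$. Undoing this costs a factor $\lambda^{-2}$ in the variance bound, and a 3-design has the same variance as the Haar measure. This accounts for the form of Koh and Grewal's theorem.

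Two questions about the reach of the argument remain.

1. **Other ensembles.** Lemma 4.1 works because the operators commuting with the stabilizer of $|b\rangle$ form a two-dimensional space. Does a similar reduction give short variance proofs when this space is larger, as it is for fermionic Gaussian unitaries?
2. **Gate-dependent noise.** If $\mathcal E$ depends on $U$, it cannot be moved outside the average defining $T_b$. Brieger, Heinrich, Roth, and Kliesch [14] show that mitigation designed for gate-independent noise can then introduce a large bias. For which gate-dependent models is the snapshot still distributed as a noiseless snapshot of some state?
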